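# Probabilistic Conformal Prediction with Conditional Validity from Weakly Accurate Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The CP² method of Plassier et al. conformalizes an estimate of the conditional law of a response in $\mathbb R^q$. Its conditional coverage error is $O_{\mathbb P}(\sqrt{\log n/n}+r_n)$, where $r_n$ is the total variation error of the estimate. Later work removed the first term and relaxed total variation to a Kolmogorov distance between score distributions. We show that accuracy in much weaker metrics suffices, at an essentially linear rate.

Our prediction sets are drawn on a randomly rotated and shifted grid of mesh $h$, and their marginal coverage is exact. If the estimate has sliced Wasserstein error $\rho$, the coverage error given the covariate and the grid is of order $h^{-q}\rho$, up to a logarithmic factor. With a fixed family of sets, CP² and its rank-based refinement can have error of order $\rho^{1/(q+1)}$. A lower bound shows that our dependence on $\rho$ and $h$ is optimal up to the logarithm. We also prove bounds that are linear, without a logarithm, in the Wasserstein distance and in the square root of the energy distance.

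## 1 Introduction

Split conformal prediction uses $n$ i.i.d. calibration pairs $(X_k,Y_k)$ to turn any score into a set satisfying $\mathbb P(Y_{n+1}\in\mathcal C_\alpha(X_{n+1}))\ge1-\alpha$ (Vovk et al., 2005). One would like the same guarantee given $X_{n+1}$. No informative method provides it for all distributions (Vovk, 2012; Lei and Wasserman, 2014). The practical question is how much conditional validity can be obtained from an imperfect model $\Pi_{Y|X}$ of $\mathrm P_{Y|X}$.

Plassier et al. (2024) answer this question for their CP² method, whose sets may depend on an auxiliary random variable $Z$. Suppose that $\mathrm d_{\rm TV}(\mathrm P_{X,Y},\mathrm P_X\times\Pi_{Y|X})\le r_n$ with probability tending to one, and that the scores are continuously distributed. Their Theorem 3.3 states that, given the training data,
$$
\big|\mathbb P\big(Y_{n+1}\in\mathcal C_\alpha(X_{n+1})\mid X_{n+1},Z_{n+1}\big)-(1-\alpha)\big|=O_{\mathbb P}\big(\sqrt{\log n/n}+r_n\big).\tag{1}
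$$

Total variation is a demanding criterion for implicit generative models. Such models are often trained with a Wasserstein, sliced Wasserstein or energy loss. They may be singular with respect to the true law, and then $r_n=1$ however small the loss is. This paper proves a version of (1) in which $r_n$ is measured by these losses.

**Related work.** The best refinement of (1) known to us is due to Laplante (2026, Theorem 2 and Corollary 1). His PIT-CP method applies the model's conditional distribution function to the score, following Chernozhukov et al. (2021) and Izbicki et al. (2022). The mean gap between its conditional and marginal coverage is at most twice the mean Kolmogorov distance between the true and modelled score laws. Plassier et al. (2025) and Min et al. (2026) give bounds through the error of an estimated score or conditional score quantile. Tian and Shen (2026) use the total variation error of a generated score. Ohn (2026) and Conrad et al. (2026) recalibrate locally under smoothness in the covariate, which we do not assume in our main theorem.

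Transport distances enter coverage bounds through the inequality $\mathrm d_{\rm Kol}\le\sqrt{2L\,\mathrm W_1}$ for scores with density at most $L$ (Xu et al., 2025, 2026), which loses a square root. Correia and Louizos (2025) obtain a linear bound under distribution shift after integrating the marginal coverage gap over $\alpha$. Our reflection step produces a similar averaging at one prescribed level.

We also borrow from geometry. Randomly shifted grids are a classical tool for $\mathrm W_1$ (Indyk and Thaper, 2003). Representations by half-spaces in odd dimension appear in Kůrková et al. (1997). Related decompositions underlie comparisons between $\mathrm W_1$ and its sliced version (Bonnotte, 2013; Carlier et al., 2025; see also Niles-Weed and Shkrob, 2026). Our use of boxes is motivated by the fast average Fourier decay of polyhedra (Brandolini et al., 1997).

Our **contributions** are as follows.

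- We modify any given family of confidence sets so that its boundary has random position and orientation. The model is needed only through samples; see Section 2.
- We prove exact marginal validity and conditional bounds that are linear in $\mathrm W_1$, linear in the square root of the energy distance, and nearly linear in the sliced Wasserstein distance. As in (1), we condition on the auxiliary variables that shape the set; see Section 3.
- We prove lower bounds. They match our $\mathrm W_1$ bound up to constants and our sliced bound up to logarithms. They also show that CP² and PIT-CP with a fixed family of sets are polynomially slower; see Section 4.

## 2 The random-grid framework

We condition on the training data unless stated otherwise. The triples $(X_k,Z_k,Y_k)$, $k\le n+1$, are i.i.d. with $Y_k\in\mathbb R^q$, and $Z_k$ is independent of $Y_k$ given $X_k$. Write $\mathrm P_x=\mathrm P_{Y|X=x}$.

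We are given a model $\Pi_{x,z}$ and a real-valued base score $\lambda_{x,z}(y)$, both jointly measurable. The sublevel sets of $\lambda_{x,z}$ are the confidence sets of CP². For example, $\lambda_{x,z}(y)=\min_i|y-z_i|$ gives the unions of balls of Wang et al. (2023). Since the model may depend on $z$, it may be the empirical law of finitely many generated responses.

Let $\mathbb B$ be the closed unit ball. Units should be chosen so that $\mathbb B$ contains the responses of interest, although Theorems 3.1 and 3.2 need no support assumption. Fix $h,\eta\in(0,1]$. For each of the $n+1$ points, draw independently:

- a Haar-distributed orthogonal matrix $O$, with columns $O_1,\dots,O_q$;
- a uniform vector $b\in[0,1)^q$;
- two uniform variables $V,\zeta\in[0,1)$.

Set $\Omega=(X,Z,O,b,V)$. The method has four ingredients.

1. **Grid.** The cubes $Q_k=hO(k+b+[0,1)^q)$, $k\in\mathbb Z^q$, partition $\mathbb R^q$. Let $v(y)\in[0,1)^q$ be the coordinatewise fractional part of $O^\top y/h-b$. List the cubes meeting $\mathbb B$ as $Q_{(0)},\dots,Q_{(N-1)}$, by increasing value of $\lambda_{x,z}$ at their centres, with ties broken by a fixed rule. Define
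$$s(y)=j+v_1(y)\quad\text{on }Q_{(j)},\qquad s(y)=N\quad\text{elsewhere}.$$

2. **Rank.** For a probability measure $\nu$, let
$$u_\nu(y,\zeta)=\nu\big(s<s(y)\big)+\zeta\,\nu\big(s=s(y)\big).$$
If $Y\sim\nu$, then $u_\nu(Y,\zeta)$ is uniform on $[0,1]$ (Rüschendorf, 2009).

3. **Reflection.** For $u\in[0,1]$, let $\underline u$ be the largest point of $\eta(\mathbb Z+V)$ not exceeding $u$, and set
$$R_V(u)=\max(\underline u,0)+\min(\underline u+\eta,1)-u .$$
This map reverses each cell of a random subdivision of $[0,1]$. The final score is $S(y)=R_V\big(u_{\Pi_{x,z}}(y,\zeta)\big)$.

4. **Calibration.** Let $S_k(\cdot)$ be the score built at the $k$th point. Draw $K=\lfloor(1-\alpha)(n+1)+\zeta_0\rfloor$, with $\zeta_0$ an independent uniform variable. Let $T$ be the $K$th smallest of $S_1(Y_1),\dots,S_n(Y_n)$, with $T=0$ if $K=0$ and $T=1$ if $K=n+1$. Output
$$\mathcal C_\alpha=\mathcal C_\alpha(X_{n+1})=\{y:S_{n+1}(y)\le T\}.\tag{2}$$

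With $M$ model samples, evaluating $S(y)$ involves only the cubes containing $y$ and those samples. The grid need not be enumerated.

**A simple example.** Take a fixed set with a flat face, and move mass $\ell$ a distance $\ell$ across that face. The coverage changes by $\ell$. If the move is smooth enough, essentially only directions within angle $\ell$ of the normal detect it. Its sliced Wasserstein cost is then $O(\ell^{q+1})$, as shown in Appendix A.6. In our construction, $O$ hides the orientation of the faces and $b$ hides their position. The variable $V$ hides the position of the last cut, which the model would otherwise determine.

## 3 Theoretical Guarantees

We begin with marginal validity.

**Theorem 3.1.** *For every data distribution, every model and every $\alpha\in(0,1)$, we have $\mathbb P(Y_{n+1}\in\mathcal C_\alpha)=1-\alpha$.*

The proof is in Appendix A.1. For the conditional guarantee, let $\sigma$ be the uniform probability on the unit sphere. For two laws $\mathrm P,\Pi$, set $\Delta_\theta(t)=(\mathrm P-\Pi)(\{y:\theta\cdot y\le t\})$ and
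$$
\mathrm{SW}(\mathrm P,\Pi)=\int\|\Delta_\theta\|_{1}\,\sigma(\mathrm d\theta),\qquad
\mathrm d_{\rm E}(\mathrm P,\Pi)^2=\int\|\Delta_\theta\|_{2}^2\,\sigma(\mathrm d\theta).
$$
The first quantity is the sliced 1-Wasserstein distance. The second is a constant multiple of the energy distance (Székely and Rizzo, 2013), hence of the excess risk for the loss used in engression (Shen and Meinshausen, 2025). Always $\mathrm{SW}\le\mathrm W_1$. For laws on $\mathbb B$, we also have $\mathrm{SW}\le\sqrt2\,\mathrm d_{\rm E}\le2\,\mathrm d_{\rm TV}$, so $\mathrm{SW}$ is the weakest of the four distances.

For a distance $\mathrm d$, write $\overline{\mathrm d}=\mathbb E\,\mathrm d(\mathrm P_X,\Pi_{X,Z})$. When the model does not depend on $z$, $\overline{\mathrm d}_{\rm TV}$ is the distance used in (1). The symbol $C_q$ denotes constants depending only on $q$. We use either of two assumptions.

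**H1.** For almost every $(x,z)$, at least one of $\mathrm P_x$ and $\Pi_{x,z}$ is a law under which $\theta\cdot Y$ has density at most $L$ for every unit vector $\theta$.

**H2.** We have $q\ge2$ and, for almost every $(x,z)$, at least one of $\mathrm P_x$ and $\Pi_{x,z}$ is a law $\nu$ with $\iint|y-y'|^{-1}\nu(\mathrm dy)\nu(\mathrm dy')\le I$.

Bounded densities on $\mathbb B$ satisfy H1. Bounded densities on a compact smooth submanifold of dimension at least two satisfy H2. In both assumptions the other law is arbitrary.

**Theorem 3.2.** *Let $q_*=2\lfloor q/2\rfloor$, and let $\delta$ be any of the following numbers:*

*(a) $\overline{\mathrm d}_{\rm TV}$, with no assumption;*

*(b) $4\sqrt q\,(2/h+L/\eta)\,\overline{\mathrm W}_1$, under H1;*

*(c) $C_q\,(h^{-q}+L/\eta)\,\rho\log^{q_*}(\mathrm e+1/\rho)$, under H1, for any positive $\rho\ge\overline{\mathrm{SW}}$;*

*(d) $C_q\,(h^{-(q+1)/2}+\sqrt I/\eta)\,\overline{\mathrm d}_{\rm E}$, under H2.*

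*Then, for all $n\ge1$ and $\alpha\in(0,1)$,*
$$\mathbb E\big|\mathbb P(Y_{n+1}\in\mathcal C_\alpha\mid\Omega_{n+1})-(1-\alpha)\big|\le2\delta,\tag{3}$$
$$\mathbb E\big|\mathbb P(Y_{n+1}\in\mathcal C_\alpha\mid\Omega_{n+1},T)-(1-\alpha)\big|\le2\delta+\frac1{2\sqrt{n+1}},\tag{4}$$
$$\mathbb E|T-(1-\alpha)|\le\delta+\frac1{2\sqrt{n+1}}.\tag{5}$$

The proof occupies Appendices A.1–A.4. Part (a) is essentially Laplante's bound, and it shows that our construction loses nothing in total variation. Parts (b)–(d) are the new results.

The expectation over the grid and the reflection lies outside the absolute value, so errors of different random sets cannot cancel. Only the tie-breaker $\zeta$ is averaged inside, and it has no effect when $\mathrm P_x$ is atomless and carried by $\mathbb B$. Indeed, two independent responses then have almost surely different projections on $O_1$. So $s(Y)$ is atomless, and it avoids the countably many atoms of $s$ under the model. In that case (4) concerns the true probability $\mathrm P_{X_{n+1}}(\mathcal C_\alpha)$ of the set actually reported.

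Coverage bounds are useful only if the sets stay close to the intended ones. Let $\tau(u)=\inf\{t:\Pi_{x,z}(\lambda_{x,z}\le t)\ge u\}\in[-\infty,\infty]$ be the model quantile at the test point, and abbreviate $\lambda=\lambda_{x,z}$.

**Proposition 3.3.** *There are at most $C_qh^{-q}$ listed cubes. With at most three exceptions, each is contained in $\mathcal C_\alpha$ or disjoint from it. Each exceptional cube meets $\mathcal C_\alpha$ in at most two boxes. If $\lambda$ is 1-Lipschitz and $\Pi_{x,z}(\mathbb B)=1$, then*
$$\mathbb B\cap\{\lambda<\tau(T-\eta)-\sqrt q\,h\}\ \subset\ \mathbb B\cap\mathcal C_\alpha\ \subset\ \{\lambda\le\tau(T+2\eta)+\sqrt q\,h\}.$$

Thus $h$ and $\eta$ are tolerances in radius and in model probability. Neither requires knowledge of the model's error. We now let the model vary with $n$ and state the direct counterpart of (1).

**Corollary 3.4.** *Assume H1 with a fixed $L$, and take $h=\eta=h_n$. Let $r_n>0$, and suppose that $\overline{\mathrm{SW}}\le r_n$ with probability tending to one over the training data. Then*
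$$\big|\mathbb P(Y_{n+1}\in\mathcal C_\alpha\mid\Omega_{n+1})-(1-\alpha)\big|=O_{\mathbb P}\big(h_n^{-q}\,r_n\log^{q_*}(\mathrm e+1/r_n)\big).$$
*Suppose further that $\mathrm P_x$ is the law satisfying H1 and that the model is carried by $\mathbb B$. If the model is replaced at each point by the empirical law of $M$ draws, included in $Z$, then the same bound holds with $r_n+M^{-1/2}$ in place of $r_n$.*

With $h_n=1/\log n$, both tolerances vanish and the rate is $r_n$ up to logarithms.

**Example 3.5.** Let $X\in[0,1]^d$, and let $\mathrm P_x$ be carried by $\mathbb B$ and satisfy H1. Suppose that $\mathrm{SW}(\mathrm P_x,\mathrm P_{x'})\le|x-x'|^\beta$. Split $[0,1]^d$ into $j^d$ equal cells, with $j=\lceil m^{1/(2\beta+d)}\rceil$, where $m$ is the training size. Let $\Pi_x$ resample the training responses in the cell of $x$, or be a point mass at $0$ if the cell is empty. Then $\overline{\mathrm d}_{\rm TV}=1$, so (1) says nothing. Corollary 3.4 gives the rate $m^{-\beta/(2\beta+d)}$, up to logarithms.

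The last three statements are proved in Appendix A.5.

## 4 Lower Bounds and Comparison with Existing Methods

Let $X$ be uniform on $[0,1]$. Let the model $\Pi$ be uniform on $[-a,a]^q$ for every $x$, with $a=q^{-1/2}$, and take $\lambda(y)=\|y\|_\infty$. The intended set is $A=[-a_0,a_0]^q$, where $a_0=a(1-\alpha)^{1/q}$.

A *procedure* is any jointly measurable set $\mathcal C$ computed from the calibration pairs, $X_{n+1}$ and independent randomness. We call it *$\kappa$-faithful* if $\mathbb E\,\Pi(\mathcal C\triangle A)\le\kappa$ when the model is exact. Some such condition is needed, because returning $\mathbb R^q$ with probability $1-\alpha$ and $\emptyset$ otherwise has exact coverage given $X$. Ohn (2026) uses a volume constraint for a similar reason.

**Theorem 4.1.** *Let $(\mathrm d,p)$ be one of*
$$(\mathrm d_{\rm TV},1),\qquad(\mathrm W_1,2),\qquad(\mathrm d_{\rm E},(q+2)/2),\qquad(\mathrm{SW},q+1).$$
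*There is $c=c(q,\alpha)>0$ with the following property. For all $\rho,\kappa\in(0,c]$, all $n$ and every $\kappa$-faithful procedure, there is a conditional law with $\mathrm P_x\le2\Pi$ and $\mathrm d(\mathrm P_x,\Pi)\le\rho$ for every $x$, under which*
$$\mathbb E\big|\mathbb P(Y_{n+1}\in\mathcal C\mid X_{n+1})-(1-\alpha)\big|\ \ge\ c\min\big(\rho^{1/p},\ \rho\,\kappa^{1-p}\big).$$

The proof is in Appendix A.6. By Jensen's inequality, the bound persists under any finer conditioning. The laws involved satisfy H1, and H2 if $q\ge2$, with constants depending only on $q$.

**Existing methods.** Since the model does not depend on $x$, CP² and PIT-CP both threshold $\lambda$ at its $\lceil(1-\alpha)(n+1)\rceil$th calibration value. When the model is exact, $\Pi(\mathcal C)$ is the corresponding uniform order statistic. Hence
$$\mathbb E\,\Pi(\mathcal C\triangle A)\le\frac1{2\sqrt{n+2}}+\frac1{n+1}\le n^{-1/2}.$$
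For small $\rho$ and $n\ge\rho^{-2/p}$, their worst-case error is therefore at least $c\rho^{1/p}$. No sharper analysis of these procedures can give the rates of Theorem 3.2(b)–(d).

**The present method.** In this setting, (2) is $\kappa$-faithful with $\kappa=2\eta+2q^2h+(n+1)^{-1/2}$; see Appendix A.6. The table compares orders of magnitude for small $h=\eta$, with $\rho\le h^p$ and $n\ge\rho^{-2/p}$.

| Model error $\rho$ measured in | CP², PIT-CP: at least | Method (2): at most | Any $O(h)$-faithful procedure: at least |
|---|---|---|---|
| $\mathrm d_{\rm TV}$ | $\rho$ | $\rho$ | $\rho$ |
| $\mathrm W_1$ | $\rho^{1/2}$ | $h^{-1}\rho$ | $h^{-1}\rho$ |
| $\mathrm d_{\rm E}$, $q\ge2$ | $\rho^{2/(q+2)}$ | $h^{-(q+1)/2}\rho$ | $h^{-q/2}\rho$ |
| $\mathrm{SW}$ | $\rho^{1/(q+1)}$ | $h^{-q}\rho\log^{q_*}(1/\rho)$ | $h^{-q}\rho$ |

## 5 Conclusion

A small random change in the boundary of a prediction set converts weak accuracy of a generative model into conditional validity at an essentially linear rate. The response dimension leaves the exponent of the model error. It remains in the factor $h^{-q}$, which is unavoidable for the sliced distance.

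We do not know whether the logarithm in Theorem 3.2(c) is necessary, and a gap of $h^{-1/2}$ remains for the energy distance. Our negative result for CP² concerns a fixed family of sets and does not determine the rate of its variant with random balls.

## A Proofs and Auxiliary Results

### A.1 Calibration and proof of Theorem 3.1

**Lemma A.1.** *The map $R_V$ sends $[0,1]$ into itself, preserves Lebesgue measure, and moves each point by at most $\eta$. For fixed $t\in[0,1]$, the variable $R_V(t)$ has density at most $1/\eta$, and*
$$\{u\in[0,1]:R_V(u)\le t\}=[0,1]\cap\big((-\infty,\underline t)\cup[R_V(t),\underline t+\eta)\big).\tag{6}$$

*Proof.* The first claims hold because $R_V$ reflects each cell about its midpoint. The variable $\underline t$ is uniform on $(t-\eta,t]$. Since $\eta\le1$, $R_V(t)$ is a continuous piecewise linear function of $\underline t$ with slope 1 or 2. This gives the density bound.

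If $u<\underline t$, then $R_V(u)\le\underline t\le t$. If $u\ge\underline t+\eta$, then $R_V(u)\ge\underline t+\eta>t$. Otherwise $R_V(u)=R_V(t)+t-u$. These three cases give (6). ∎

Define
$$G_\Omega(t)=\mathbb P(S(Y)\le t\mid\Omega),\qquad G(t)=\mathbb E\,G_\Omega(t),\qquad\delta_0=\sup_{t\in[0,1]}\mathbb E|G_\Omega(t)-t|.$$
The next argument follows Laplante (2026), with one change that is essential here: the supremum over $t$ stays outside the expectation.

**Lemma A.2.** *Theorem 3.1 holds, and (3)–(5) hold with $\delta=\delta_0$.*

*Proof.* By Lemma A.1, $S(Y)$ has a density given all variables other than $V$, so $G$ is continuous. Given $K$, the variable $G(T)$ is thus a uniform order statistic with mean $\pi=K/(n+1)$ and variance $\pi(1-\pi)/(n+2)$. These formulas also hold for $K\in\{0,n+1\}$. Since $\mathbb E\pi=1-\alpha$ and $\operatorname{Var}\pi\le1/(4(n+1)^2)$,
$$\mathbb E\,G(T)=1-\alpha,\qquad\operatorname{Var}G(T)=\frac{\alpha(1-\alpha)+(n+1)\operatorname{Var}\pi}{n+2}\le\frac1{4(n+1)}.\tag{7}$$
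The threshold $T$ is independent of the test variables. So the marginal coverage is $\mathbb E\,G(T)=1-\alpha$, and the coverage given $(\Omega_{n+1},T)$ is $G_{\Omega_{n+1}}(T)$.

We have $|G(t)-t|\le\delta_0$ for every $t$. By independence, it follows that
$$\mathbb E|G_{\Omega_{n+1}}(T)-G(T)|\le2\delta_0.$$
The quantity inside the absolute value in (3) equals $\mathbb E[G_{\Omega_{n+1}}(T)-G(T)\mid\Omega_{n+1}]$, so Jensen's inequality gives (3). The triangle inequality and (7) give (4) and (5). ∎

### A.2 Reduction to boxes

Fix $(x,z)$ and write $\mathrm P=\mathrm P_x$, $\Pi=\Pi_{x,z}$ and $\mu=\mathrm P-\Pi$. Let $\mathbb B'$ be the closed centred ball of radius $1+\sqrt q$, which contains every listed cube. For $y\in Q_k$, let
$$\operatorname{box}(y)=\{y'\in Q_k:v_1(y')<v_1(y)\}.$$

**Lemma A.3.** *Fix $O$ and $b$. Let $\nu$ be the restriction of either $\mathrm P$ or $\Pi$ to $\mathbb B'$, and suppose that its projection on $O_1$ has no atom. Set*
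$$D_1=\sum_{j<N}|\mu(Q_{(j)})|,\qquad D_2=\int|\mu(\operatorname{box}(y))|\,\nu(\mathrm dy).$$
*Then $\mathbb E_V|G_\Omega(t)-t|\le4D_1+2D_2/\eta$ for every $t\in[0,1]$.*

*Proof.* **Step 1: averaging over $V$.** Let $Y\sim\mathrm P$, $U=u_\Pi(Y,\zeta)$ and $U'=u_{\mathrm P}(Y,\zeta)$. The variable $U'$ is uniform. The function $\Gamma(u)=\mathbb P(U<u)-\mathbb P(U'<u)$ vanishes outside $[0,1]$ and does not depend on $V$. Since $R_V(U')$ is uniform, (6) gives
$$G_\Omega(t)-t=\Gamma(\underline t)+\Gamma(\underline t+\eta)-\Gamma(R_V(t)).$$
The variables $\underline t$ and $\underline t+\eta$ are uniform on $(t-\eta,t]$ and $(t,t+\eta]$. Together with Lemma A.1, this yields
$$\mathbb E_V|G_\Omega(t)-t|\le\frac2\eta\int_{t-\eta}^{t+\eta}|\Gamma|\le4D_1+\frac2\eta\int_0^1(|\Gamma|-D_1)_+ .\tag{8}$$

**Step 2: from ranks to responses.** Let $\Phi=u_{\mathrm P}-u_\Pi$. We claim that
$$\int_0^1(|\Gamma|-D_1)_+\le\mathbb E\big(|\Phi(\tilde Y,\tilde\zeta)|-D_1\big)_+\tag{9}$$
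both for $\tilde Y\sim\mathrm P$ and for $\tilde Y\sim\Pi$, where $\tilde\zeta$ is an independent uniform variable.

For $\mathrm P$, uniformity of $U'$ gives, for $u\in[0,1]$,
$$\Gamma(u)-D_1\le\mathbb P(U<u)-\mathbb P(U'<u+D_1)\le\mathbb P(U<u\le U'-D_1),$$
$$-\Gamma(u)-D_1\le\mathbb P(U'<u-D_1)-\mathbb P(U<u)\le\mathbb P(U'+D_1<u\le U).$$
The sum of the two right-hand sides integrates over $u$ to $\mathbb E(|U'-U|-D_1)_+$. This is (9).

For $\Pi$, order pairs $(y,\zeta)$ lexicographically by $(s(y),\zeta)$. The function $u_\Pi$ is nondecreasing in this order. Also, $u_{\mathrm P}(\tilde y,\tilde\zeta)$ is the probability that $(Y,\zeta)$ precedes a fixed pair $(\tilde y,\tilde\zeta)$. Hence, with $\tilde u=u_\Pi(\tilde y,\tilde\zeta)$,
$$\mathbb P(U<\tilde u)\le u_{\mathrm P}(\tilde y,\tilde\zeta)\le\mathbb P(U\le\tilde u).$$
When $\tilde y$ is drawn from $\Pi$ and $\tilde\zeta$ is uniform, $\tilde u$ is uniform and almost surely not an atom of $U$. Then $\Gamma(\tilde u)=\Phi(\tilde y,\tilde\zeta)$, and (9) holds with equality.

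**Step 3: bounding $\Phi$.** Outside the listed cubes, $\Phi(y,\zeta)=(1-\zeta)\sum_j\mu(Q_{(j)})$ because $\mu$ has total mass zero. So $|\Phi|\le D_1$ there. For $y\in Q_{(j)}$,
$$\Phi(y,\zeta)=\sum_{i<j}\mu(Q_{(i)})+\mu(\operatorname{box}(y))+\zeta\,\mu(s=s(y)).$$
The set $\{s=s(y)\}$ lies in the hyperplane through $y$ orthogonal to $O_1$. Only countably many such hyperplanes carry $|\mu|$-mass, and each is $\nu$-null. Hence $(|\Phi|-D_1)_+\le|\mu(\operatorname{box}(y))|$ for $\nu$-almost every $y$. The right side of (9) is therefore at most $D_2$, and (8) completes the proof. ∎

### A.3 Discrepancy of a random box

In this subsection, a box is a product of bounded intervals, with or without their endpoints. We write $\hat f(\xi)=\int\mathrm e^{-\mathrm i\xi\cdot y}f(y)\,\mathrm dy$. We twice use the following elementary fact.

(S) On the part of the sphere where $|\theta_j|=\max_i|\theta_i|$, we have $|\theta_j|\ge q^{-1/2}$. On that part, the image of $\sigma$ under deletion of the $j$th coordinate has density at most $C_q$.

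The next lemma shows that a smoothed box is a mixture of half-spaces with only polylogarithmic total weight.

**Lemma A.4.** *Let $B$ be a box with sides at most 2, and let $\epsilon\in(0,1]$. Set $f(y)=\mathbb P(y+\epsilon\mathcal N\in B)$, with $\mathcal N$ standard Gaussian. There is a signed measure $\Lambda$ on $S^{q-1}\times\mathbb R$ such that, for every $y$,*
$$f(y)=\int\mathbf 1\{\theta\cdot y\le t\}\,\Lambda(\mathrm d\theta,\mathrm dt),\qquad|\Lambda|(S^{q-1}\times\mathbb R)\le C_q\log^{q_*}(\mathrm e/\epsilon).$$

*Proof.* By translation, we may assume that $B$ is centred, with half-sides $a_i\le1$.

Suppose first that $q$ is odd, so that $|r|^{q-1}=r^{q-1}$. Fourier inversion in polar coordinates gives $f(y)=c_q\int g_\theta(\theta\cdot y)\,\sigma(\mathrm d\theta)$, where $g_\theta$ is the real Schwartz function with $\hat g_\theta(r)=r^{q-1}\hat f(r\theta)$. Since $g_\theta(u)=-\int\mathbf 1\{u\le t\}g_\theta'(t)\,\mathrm dt$, we take $\Lambda=-c_q\,g_\theta'(t)\,\mathrm dt\,\sigma(\mathrm d\theta)$.

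For $\theta$ with no zero coordinate,
$$\widehat{g_\theta'}(r)=\mathrm i\,r^q\hat f(r\theta)=\mathrm i\prod_{i=1}^q\frac{2\sin(a_i\theta_ir)}{\theta_i}\,\mathrm e^{-\epsilon^2r^2/(2q)} .$$
Let $\phi$ be the centred Gaussian density of variance $\epsilon^2/q$. Up to a constant of modulus one, the $i$th factor is the Fourier transform of
$$t\mapsto\frac{\phi(t+a_i\theta_i)-\phi(t-a_i\theta_i)}{\theta_i}.$$
The $L^1$ norm of this function is at most $\min(2/|\theta_i|,\,2\|\phi'\|_1)\le C_q/\max(|\theta_i|,\epsilon)$. Young's convolution inequality gives
$$\|g_\theta'\|_1\le C_q\prod_{i=1}^q\max(|\theta_i|,\epsilon)^{-1}.$$
Now $\int_{-1}^1\max(|u|,\epsilon)^{-1}\mathrm du=2\log(\mathrm e/\epsilon)$. By (S), $\int\|g_\theta'\|_1\,\sigma(\mathrm d\theta)\le C_q\log^{q-1}(\mathrm e/\epsilon)$, as required.

If $q$ is even, apply the odd case to $B\times[-1,1]$ in $\mathbb R^{q+1}$ and set $y_{q+1}=0$. The smoothed indicator becomes $f(y)\,\mathbb P(\epsilon|\mathcal N_1|\le1)$, and the last factor exceeds $1/2$. Apart from a null set of directions, half-spaces restrict to half-spaces of $\mathbb R^q$. This gives the claim with exponent $q$. ∎

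**Lemma A.5.** *Let $B$ be a box with sides at most $h$. Let $\nu$ be a finite measure whose projection on every unit vector has density at most $L$. With all distances taken between $\mathrm P$ and $\Pi$, and for any $\epsilon\in(0,1]$,*
$$\mathbb E_O\int|\mu(y+OB)|\,\nu(\mathrm dy)\le2\sqrt q\,L\,\mathrm W_1,\tag{10}$$
$$\mathbb E_O\int|\mu(y+OB)|\,\nu(\mathrm dy)\le C_qL\big(\epsilon+\mathrm{SW}\cdot\log^{q_*}(\mathrm e/\epsilon)\big),\tag{11}$$
$$\mathbb E_O\int\mu(y+OB)^2\,\mathrm dy\le C_q\,h^{q-1}\,\mathrm d_{\rm E}^2.\tag{12}$$

*Proof of (10).* Let $(Y,\hat Y)$ be a coupling of $\mathrm P$ and $\Pi$. If $y+OB$ contains exactly one of the two points, then one of its $2q$ face hyperplanes lies between them. For a face orthogonal to $O_i$, this confines $O_i\cdot y$ to an interval of length $|O_i\cdot(Y-\hat Y)|$. The set of such $y$ therefore has $\nu$-measure at most
$$2L\sum_i|O_i\cdot(Y-\hat Y)|\le2\sqrt q\,L\,|Y-\hat Y|.$$
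Take expectations and minimize over couplings.

*Proof of (11).* Take $f$ and $\Lambda$ from Lemma A.4. Summing over the $2q$ face hyperplanes $F$ of $B$, we have
$$|\mathbf 1_B(y)-f(y)|\le\sum_F\mathbb P\big(\epsilon|\mathcal N_1|\ge\operatorname{dist}(y,F)\big).$$
Against any measure with the projection bound $L$, each term integrates to at most $2L\epsilon\,\mathbb E|\mathcal N_1|\le2L\epsilon$. For fixed $y'$ and $O$, the image of $\nu$ under $y\mapsto O^\top(y'-y)$ is such a measure. Since $|\mu|$ has mass at most 2,
$$\iint|\mathbf 1_B-f|\big(O^\top(y'-y)\big)\,\nu(\mathrm dy)\,|\mu|(\mathrm dy')\le8qL\epsilon .$$
For the smooth part,
$$\int f\big(O^\top(y'-y)\big)\,\mu(\mathrm dy')=\int\Delta_{O\theta}(t+O\theta\cdot y)\,\Lambda(\mathrm d\theta,\mathrm dt).$$
Moreover, $\int|\Delta_{O\theta}(t+O\theta\cdot y)|\,\nu(\mathrm dy)\le L\|\Delta_{O\theta}\|_1$. For each fixed $\theta$, the vector $O\theta$ has law $\sigma$, so $\mathbb E_O\|\Delta_{O\theta}\|_1=\mathrm{SW}$. Integrating against $|\Lambda|$ proves (11).

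*Proof of (12).* We may assume $\mathrm d_{\rm E}<\infty$. Since $\hat\Delta_\theta(r)=\hat\mu(r\theta)/(\mathrm ir)$, Plancherel's theorem and polar coordinates give
$$\int|\hat\mu(\xi)|^2|\xi|^{-q-1}\,\mathrm d\xi=C_q\,\mathrm d_{\rm E}^2.$$
Write $B=\prod_iJ_i$ and let $r>0$. Where $|\theta_j|$ is largest, $|\hat{\mathbf 1}_{J_j}(r\theta_j)|\le2\sqrt q/r$. For every $i$, we have $\int|\hat{\mathbf 1}_{J_i}(ru)|^2\,\mathrm du\le2\pi h/r$. So (S) yields
$$\int|\hat{\mathbf 1}_B(r\theta)|^2\,\sigma(\mathrm d\theta)\le C_q\,h^{q-1}r^{-q-1}.$$
By Plancherel's theorem, the left side of (12) equals $(2\pi)^{-q}\int|\hat\mu(\xi)|^2\,\mathbb E_O|\hat{\mathbf 1}_B(O^\top\xi)|^2\,\mathrm d\xi$. The two displays now give (12). ∎

### A.4 Proof of Theorem 3.2

By Lemma A.2, it suffices to show $\delta_0\le\delta$. We fix $t$ and $(x,z)$, bound the mean of $|G_\Omega(t)-t|$ over $(O,b,V)$, and then integrate over $(x,z)$.

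**Part (a).** If $Y$ had law $\Pi$, then $S(Y)$ would be uniform given $\Omega$. Hence $|G_\Omega(t)-t|\le\mathrm d_{\rm TV}(\mathrm P,\Pi)$.

For the other parts, let $\nu$ be the restriction to $\mathbb B'$ of the law that satisfies H1 or H2. By Lemma A.3, we need to bound $\mathbb ED_1$ and $\mathbb ED_2$. We use two identities. First, for every nonnegative function $F$,
$$\mathbb E_b\sum_kF\big(hO(k+b)\big)=h^{-q}\int F(y)\,\mathrm dy.\tag{13}$$
Second, given $y$ and $O$, the vector $v(y)$ is uniform on $[0,1)^q$. Also $\operatorname{box}(y)=y+OB_{v(y)}$, where
$$B_v=h\Big([-v_1,0)\times\prod_{i\ge2}[-v_i,1-v_i)\Big).$$
Therefore
$$\mathbb ED_2=\int_{[0,1)^q}\mathbb E_O\int|\mu(y+OB_v)|\,\nu(\mathrm dy)\,\mathrm dv.\tag{14}$$

**Part (b).** For any coupling $(Y,\hat Y)$, $D_1$ is at most twice the probability that $Y$ and $\hat Y$ lie in different cubes. The random shift separates two fixed points $y,y'$ with probability at most $\sum_i|O_i\cdot(y-y')|/h\le\sqrt q\,|y-y'|/h$. Thus $\mathbb ED_1\le2\sqrt q\,\mathrm W_1/h$. By (10) and (14), $\mathbb ED_2\le2\sqrt q\,L\,\mathrm W_1$. Lemma A.3 gives (b).

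**Part (c).** The corner $hO(k+b)$ of every listed cube lies in $\mathbb B'$. By (13),
$$\mathbb ED_1\le h^{-q}\,\mathbb E_O\int_{\mathbb B'}\big|\mu(y+O[0,h)^q)\big|\,\mathrm dy.$$
The projections of Lebesgue measure on $\mathbb B'$ have densities at most $C_q$, so (11) applies to this integral. It also applies to (14). After integration over $(x,z)$, Lemma A.3 gives
$$\delta_0\le C_q\,(h^{-q}+L/\eta)\big(\epsilon+\rho\log^{q_*}(\mathrm e/\epsilon)\big).$$
Choosing $\epsilon=\min(\rho,1)$ proves (c).

**Part (d).** For $u\in[0,1]$, let $Q_{k,u}=\{y\in Q_k:v_1(y)<u\}$. By (12) and (13),
$$\mathbb E\sum_k\mu(Q_{k,u})^2\le C_q\,\mathrm d_{\rm E}^2/h.\tag{15}$$
The listed cubes are disjoint subsets of $\mathbb B'$, so $N\le C_qh^{-q}$. Taking $u=1$ and applying the Cauchy–Schwarz inequality gives $\mathbb ED_1\le C_qh^{-(q+1)/2}\mathrm d_{\rm E}$.

For $D_2$ we use the projection theorem (Mattila, 1995, Theorem 9.7). It states that if $\nu$ is a compactly supported finite measure with $\iint|y-y'|^{-1}\mathrm d\nu\,\mathrm d\nu\le I$, then its projection on $\sigma$-almost every $\theta$ has a density $f_\theta$, and $\int\|f_\theta\|_2^2\,\sigma(\mathrm d\theta)\le C_qI$. In particular, Lemma A.3 applies almost surely.

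Let $w_k$ be the density of the image of $\nu|_{Q_k}$ under $v_1$. For each $j\in\mathbb Z$ and almost every $u\in[0,1)$,
$$\sum_{k:\,k_1=j}w_k(u)=h\,f_{O_1}\big(h(j+b_1+u)\big).$$
The $w_k$ are nonnegative, so $\sum_k\int_0^1w_k^2\le h\|f_{O_1}\|_2^2$. Since $D_2=\sum_k\int_0^1|\mu(Q_{k,u})|\,w_k(u)\,\mathrm du$, the Cauchy–Schwarz inequality and (15) give
$$\mathbb ED_2\le C_q\,(\mathrm d_{\rm E}^2/h)^{1/2}(hI)^{1/2}=C_q\sqrt I\,\mathrm d_{\rm E}.$$
Lemma A.3 gives (d). ∎

### A.5 Proofs of Proposition 3.3, Corollary 3.4 and Example 3.5

**Proposition 3.3.** The bound on $N$ was shown above. The rank $u_\Pi(y,\zeta)$ is a nondecreasing function of $s(y)$. By (6), $\mathcal C_\alpha$ is therefore the preimage under $s$ of the union of an initial segment and an interval. The indicator of this union changes value at most three times, which proves the claims about cubes.

Now let $\lambda$ be 1-Lipschitz and $\Pi(\mathbb B)=1$. Every point is within $\sqrt q\,h/2$ of the centre of its cube. So, for $y,y'\in\mathbb B$, the inequality $\lambda(y')<\lambda(y)-\sqrt q\,h$ implies $s(y')<s(y)$. For $y\in\mathbb B$, it follows that
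$$\Pi\big(\lambda<\lambda(y)-\sqrt q\,h\big)-\eta\ \le\ S(y)\ \le\ \Pi\big(\lambda\le\lambda(y)+\sqrt q\,h\big)+\eta.\tag{16}$$
If $\lambda(y)<\tau(T-\eta)-\sqrt q\,h$, the right side is less than $T$. If $\lambda(y)>\tau(T+2\eta)+\sqrt q\,h$, the left side is at least $T+\eta$. This proves both inclusions. ∎

**Corollary 3.4.** On the event $\overline{\mathrm{SW}}\le r_n$, apply (3) with part (c), followed by Markov's inequality. For the second claim, let $\Pi^M$ be the empirical law of $M$ draws from a law $\Pi$ on $\mathbb B$. For this pair, $\mathbb E|\Delta_\theta(t)|\le1/(2\sqrt M)$, and $\Delta_\theta$ vanishes outside $[-1,1]$. Hence
$$\mathbb E\,\mathrm{SW}(\Pi,\Pi^M)\le M^{-1/2}.\tag{17}$$
The triangle inequality completes the proof. ∎

**Example 3.5.** Consider a cell of probability $\pi>0$ containing $M$ training points. Let $\bar{\mathrm P}$ be the law of $Y$ given that $X$ lies in this cell. By convexity, $\mathrm{SW}(\mathrm P_x,\bar{\mathrm P})\le(\sqrt d/j)^\beta$ for $x$ in the cell. By (17), or by $\mathrm{SW}\le2$ when $M=0$, we have $\mathbb E[\mathrm{SW}(\bar{\mathrm P},\Pi_x)\mid M]\le2(M+1)^{-1/2}$.

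Since $M$ is binomial, $\mathbb E(M+1)^{-1}\le1/(m\pi)$. Summing over cells, the mean of $\overline{\mathrm{SW}}$ over the training data is at most
$$(\sqrt d/j)^\beta+2\sqrt{j^d/m}=O\big(m^{-\beta/(2\beta+d)}\big).$$
By Markov's inequality, Corollary 3.4 applies as $m\to\infty$, with $r_n=m^{-\beta/(2\beta+d)}\log m$. ∎

### A.6 Proof of Theorem 4.1

Here constants depend only on $q$ and $\alpha$. Write $y=(y_1,y')$ and $\theta=(\theta_1,\theta')$.

**Step 1: a perturbation along one face.** Fix $\varphi\in C_c^\infty(-1,1)$ with $\varphi^{(q)}(0)>0$, scaled so that $\psi=\varphi^{(q+1)}$ satisfies $|\psi|\le1$. Fix a nonzero $\chi\in C_c^\infty((-a_0,a_0)^{q-1})$ with $0\le\chi\le1$. If $q=1$, take $\chi=1$ and $\theta'=0$. For $0<\ell\le\min(a_0,a-a_0)$, define
$$\mu(\mathrm dy)=\psi\big((y_1-a_0)/\ell\big)\,\chi(y')\,\Pi(\mathrm dy).$$
Then $|\mu|\le\Pi$, the total mass of $\mu$ is zero, and $\mu(A)=c_1\ell$ for a constant $c_1>0$.

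**Step 2: its size.** We claim that there is $C_1\ge1$ such that, for $\gamma\in[0,1]$,
$$\mathrm d(\Pi\pm\gamma\mu,\Pi)\le C_1\gamma\,\ell^p.\tag{18}$$
The mass of $|\mu|$ is at most $C\ell$, which settles $\mathrm d_{\rm TV}$. For a 1-Lipschitz function $F$, the identity $\int\psi=0$ gives
$$\int F\,\mathrm d\mu=\int\big(F(y)-F(a_0,y')\big)\,\mu(\mathrm dy)\le C\ell^2.$$
By Kantorovich duality, this settles $\mathrm W_1$.

For the other two distances, let $\Delta_\theta(t)=\mu(\theta\cdot y\le t)$ and $\omega_\theta=\min(1,\ell/|\theta'|)$. Fourier inversion gives
$$\|\Delta_\theta\|_\infty\le C\ell\int|\hat\psi(\ell r\theta_1)|\,|\hat\chi(r\theta')|\,\frac{\mathrm dr}{|r|}\le C\ell\,\omega_\theta^{q+1}.$$
Indeed, the integral is at most $C$ because $\hat\chi$ is bounded and $\int|\hat\psi(u)/u|\,\mathrm du<\infty$. It is at most $C(\ell/|\theta'|)^{q+1}$ because $|\hat\psi(u)|\le C|u|^{q+1}$ and $\hat\chi$ decays rapidly.

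The support of $\Delta_\theta$ lies in an interval of length at most $C(\ell+|\theta'|)\le2C\ell/\omega_\theta$. Hence $\|\Delta_\theta\|_1\le C\ell^2\omega_\theta^q$. Since $\sigma(|\theta'|\le r)\le Cr^{q-1}$, a dyadic decomposition gives
$$\int\omega_\theta^q\,\sigma(\mathrm d\theta)\le C\sum_{i\ge0}2^{-iq}(2^i\ell)^{q-1}\le C\ell^{q-1}.$$
Thus $\int\|\Delta_\theta\|_1\,\mathrm d\sigma\le C\ell^{q+1}$. As $\|\Delta_\theta\|_2^2\le\|\Delta_\theta\|_\infty\|\Delta_\theta\|_1$, we also get $\int\|\Delta_\theta\|_2^2\,\mathrm d\sigma\le C\ell^{q+2}$. This proves (18).

**Step 3: hiding the sign.** Set $\ell=\max(\rho^{1/p},2\kappa/c_1)$, which is admissible if $c$ is small, and set $\gamma=\rho/(C_1\ell^p)\le1$. Split $[0,1]$ into $J$ equal intervals and give each an independent uniform sign. Let $\varepsilon(x)$ be the sign at $x$, and put
$$\mathrm P_x=\Pi+\varepsilon(x)\gamma\mu.$$
By (18), every choice of signs satisfies the constraints of the theorem.

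Multiply the signed coverage error by $\varepsilon(X_{n+1})$, which has mean zero. This shows that the mean absolute error, averaged over the signs, is at least
$$\mathbb E\big[\varepsilon(X_{n+1})\,\mathrm P_{X_{n+1}}(\mathcal C)\big]=\mathbb E\big[\varepsilon(X_{n+1})\,\Pi(\mathcal C)+\gamma\mu(\mathcal C)\big].\tag{19}$$
With probability at least $1-(n+1)^2/J$, the covariates lie in distinct intervals. Given such covariates, the calibration responses are i.i.d. with law $\Pi$ and independent of $\varepsilon(X_{n+1})$. Let $\mathbb E_0$ denote expectation when the model is exact. Then (19) is at least
$$\gamma\,\mathbb E_0\,\mu(\mathcal C)-2(n+1)^2/J.$$
Since $\mu(\mathcal C)\ge\mu(A)-\Pi(\mathcal C\triangle A)$, faithfulness gives $\mathbb E_0\,\mu(\mathcal C)\ge c_1\ell-\kappa\ge c_1\ell/2$. For large $J$, some choice of signs therefore has error at least
$$\frac{\gamma c_1\ell}4=\frac{c_1}{4C_1}\,\rho\,\ell^{1-p}\ \ge\ c\min\big(\rho^{1/p},\rho\,\kappa^{1-p}\big).\qquad∎$$

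**Faithfulness of (2).** In the setting of Section 4, the function $F(t)=\Pi(\lambda\le t)$ is $q^{3/2}$-Lipschitz. By (16), $|S(y)-F(\lambda(y))|\le\eta+q^2h$ on $\mathbb B$. Since $A=\{F\circ\lambda\le1-\alpha\}$, every $y\in\mathbb B\cap(\mathcal C_\alpha\triangle A)$ satisfies
$$|F(\lambda(y))-(1-\alpha)|\le\eta+q^2h+|T-(1-\alpha)|.$$
Under $\Pi$, the variable $F(\lambda(Y))$ is uniform. When the model is exact, (5) holds with $\delta=0$. Hence $\mathbb E_0\,\Pi(\mathcal C_\alpha\triangle A)\le2\eta+2q^2h+(n+1)^{-1/2}$. ∎
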